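# Fitting linear approximations under any convex cost of error: bounds for arbitrary nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown function is observed with iid noise at $T$ nodes and fitted by a linear combination of $n+1$ given functions under a convex cost-of-error (loss) function. A finite-sample bound for the $L_1$ error of the fitted parameters is derived for every design of full rank. It requires only that the expected loss be finite and uniquely minimized at the true value. For every loss, the bound has the exact worst-case order over designs when approximation error is small and the noise has non-zero mean and satisfies a curvature and a moment condition. It is also exact, without any curvature condition, for asymmetric linear loss and non-degenerate non-negative noise. In both cases this yields a necessary and sufficient condition for convergence on all designs.

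**M.S.C. 2000:** 62G08, 62J05, 65D10.
**Key words:** asymmetric loss, sieve approximation, increasing dimension, leverage.

## 1 Introduction

When approximation errors cause costs, it is natural to fit a function by minimizing these costs at the observed nodes. One must then decide how large the approximation order $n$ may be relative to the number of nodes $T$. Heike and Demetrescu [6, Proposition 1] state that, for any convex loss, $n/T\to0$ suffices for the fitted parameters to converge in the $L_1$ vector norm.

This statement needs correction. Take squared-error loss, standard normal noise, the true function $f=0$, the system $1,\sqrt2\cos(\pi jx)$, and the nodes $(t-1/2)/T$. The fitted parameters are independent $N(0,1/T)$ variables. Their $L_1$ norm is of order $n/\sqrt T$, which diverges for $n\sim T^{2/3}$.

The available results for growing $n$ restrict the design. Under regularity conditions on loss and noise, Yohai and Maronna [15] obtain the least squares rate when $n$ times the maximal leverage vanishes. Portnoy [13] allows $n\log n/T\to0$ for suitably regular designs. For Huber's loss and symmetric noise, d'Orsi, Novikov and Steurer [4] require a well-spread design. Bounds for random designs involve small-ball or moment conditions, see Mendelson [11] and El Hanchi and Erdogdu [5]. Cattaneo, Feng and Shigida [3] treat locally supported bases. Bounds for arbitrary nodes exist for an estimator of Baraud and Maillard, see Baraud [1], but that estimator does not minimize a prescribed loss.

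The contribution of this note is a bound for the cost-minimizing fit in any linear family, at any nodes giving a design of full rank. It uses no assumption on loss and noise beyond those of [6]. We also give matching lower bounds in the two situations described in the abstract.

For illustration, consider the designs whose Gram matrix has smallest eigenvalue at least of order $T$, with small approximation error. Convergence on all of them is equivalent to

- $n^{1+2/q}/T\to0$ for asymmetric power losses with exponent $1<q<2$ and noise with non-zero mean;
- $n^3/T\to0$ for the linex loss $e^u-u-1$ and non-degenerate noise $\varepsilon$ with $Ee^{2\varepsilon}<\infty$;
- $n^{2r+1}/T\to0$ for absolute loss and a certain bounded noise, which exists for each $r>1$.

The condition $n/T\to0$ does suffice for the mean absolute error at the nodes to vanish, provided the approximation converges uniformly. For bounded orthogonal designs and summable parameters, it also gives $L_1$ convergence once small fitted parameters are set to zero.

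## 2 The fitting problem

The nodes are taken to be deterministic. Random nodes that are independent of the noise can be handled by conditioning.

**Assumption 1.** *The observations are $y_t=f(x_t)+\varepsilon_t$, $t=1,\dots,T$, with $\varepsilon_t$ independent copies of a random variable $\varepsilon$.*

**Assumption 2.** *The approximating functions are $\widetilde f_n(x,\theta)=\sum_{j=0}^n\theta_j\varphi_j(x)$, and the matrix $X=(\varphi_j(x_t))_{t,j}$ has rank $p=n+1$.*

This covers Taylor, Hermite and Tschebyscheff polynomials, Fourier series and splines. Nodes and functions may change with $T$. Denote by $\lambda$ the smallest eigenvalue of $X'X$. Denote by $h\le1$ the maximal leverage, i.e. the largest diagonal element of $X(X'X)^{-1}X'$.

**Assumption 3.** *The loss $\mathcal L:\mathbb R\to\mathbb R$ is convex, with $\mathcal L(0)=0$ and $\mathcal L(u)>0$ for $u\neq0$.*

Put $\ell(s)=\min\{\mathcal L(s),\mathcal L(-s)\}$, and choose the unit of cost so that $\ell(1)=1$. The growth of the loss on its cheaper side is described by
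$$
\Gamma(b)=\max_{1\le s\le\max(1,|b|)}\frac{s^2}{\ell(s)},\qquad H(b)=\frac{b^2}{\Gamma(b)},
$$
and by the inverse $\omega$ of $H$ on $[0,\infty)$. If $\ell(s)=s^q$, then $\omega(x)=x^{1/\min(q,2)}$ for $x\ge1$.

We have $H(b)=b^2$ for $|b|\le1$, and $|b|\le H(b)\le\ell(|b|)$ otherwise. Since $\ell(s)/s$ is non-decreasing, it holds for $a\ge1$ that
$$
\begin{gathered}
\Gamma(b)\le\Gamma(ab)\le a\Gamma(b),\qquad aH(b)\le H(ab)\le a^2H(b),\\
\sqrt a\,\omega(x)\le\omega(ax)\le a\,\omega(x).
\end{gathered}\tag{1}
$$
In particular, $\sqrt H$ is subadditive, so $H(b+b')\le2H(b)+2H(b')$.

**Assumption 4.** *For all $b$, $E\mathcal L(\varepsilon-b)<\infty$. For all $b\ne0$, $\Phi(b)=E\mathcal L(\varepsilon-b)-E\mathcal L(\varepsilon)>0$.*

The one-sided derivatives $\mathcal L'_\pm(\varepsilon)$ are then integrable, and $E\mathcal L'_-(\varepsilon)\le0\le E\mathcal L'_+(\varepsilon)$. Fix a convex combination $\psi$ of $\mathcal L'_-$ and $\mathcal L'_+$ such that $\xi=\psi(\varepsilon)$ has mean zero. With $\tau(b)=\max\{-1,\min(b,1)\}$, define
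$$
\delta(b)=\int_0^{\tau(b)}\tau\big(\psi(\varepsilon)-\psi(\varepsilon-s)\big)\,ds,\qquad \Psi(b)=E\delta(b).
$$
Without the two truncations, $\Psi$ would equal $\Phi$. The function $\Psi$ is positive for $b\neq0$, and non-decreasing in $|b|$ on each half-line.

Let $Z=2(1+\mathcal L(\varepsilon)+|\xi|)$, which is integrable. The noise enters the bound through
$$
K=\max\Big\{1,\ \sup_{0<|b|\le1}\frac{b^2}{\Psi(b)+|b|\sqrt{p/T}}\Big\},\qquad
U=Kp+E\min\big\{Kp\,\xi^2\Gamma(Z/\xi),\ TZ\big\}.
$$
Here $\xi^2\Gamma(Z/\xi)$ is read as zero if $\xi=0$. It never exceeds $|\xi|Z$.

The factor $K\le\sqrt{T/p}$ measures how flat the expected loss is. It is bounded under the *curvature condition* that $\Psi(b)\ge cb^2$ on $[-1,1]$ for some $c>0$. This condition holds if $\mathcal L$ is strongly convex on bounded intervals, or if $\varepsilon$ has a density bounded below near zero.

The term $U$ is of order $Kp$ under the *moment condition* $E\xi^2\Gamma(Z/\xi)<\infty$. For Lipschitz losses, and for power losses with $1\le q\le2$, this follows from Assumption 4. Neither condition is needed for the upper bound.

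Let $\widehat\theta$ be any measurable minimizer of $\sum_t\mathcal L(y_t-\widetilde f_n(x_t,\theta))$ over $\mathbb R^p$. Let $\widetilde\theta$ be any fixed vector, typically the first $p$ coefficients of an expansion of $f$. Write
$$
\widehat v_t=\widetilde f_n(x_t,\widehat\theta)-f(x_t),\qquad
\widetilde v_t=\widetilde f_n(x_t,\widetilde\theta)-f(x_t),\qquad
A=\sum_{t=1}^T\Phi(\widetilde v_t).
$$
Thus $A$ is the expected cost due to approximation error. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $p$, $T$, $X$, $f$ or $\widetilde\theta$.

## 3 Convergence results

We begin with the upper bound.

**Proposition 1.** *Let Assumptions 1 through 4 hold and put $R=U+A$. There is a constant $C$, depending only on $\mathcal L$ and the distribution of $\varepsilon$, such that*
$$
E\sum_{t=1}^T\big\{\Psi(\widehat v_t)+(H(\widehat v_t)-1)_+\big\}\le CR\tag{2}
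$$
*and*
$$
E\|\widehat\theta-\widetilde\theta\|_1
\le C\sqrt{\frac p\lambda}\Big\{\sqrt{KR}+\frac{\omega(hR)}{\sqrt h}\Big\}
\le C\sqrt{\frac p\lambda}\,\big\{\sqrt{KR}+\omega(R)\big\}.\tag{3}
$$

*Proof.* There are five steps. The first gives a geometric inequality. The second and third control the bounded and the unbounded fluctuations of the target function. The fourth bounds the target function from below, uniformly in the parameters, and the fifth deduces (2) and (3).

Put
$$
g(b)=\mathcal L(\varepsilon-b)-\mathcal L(\varepsilon),\qquad Q=(H-1)_+,\qquad H_K=\tau^2/K+Q.
$$
Note that $H/K\le H_K$ and $(|b|-1)_+\le Q(b)$.

For random functions $k,k^*$ of $b$, a subscript $t$ indicates independent copies. Write $k\preceq k^*$ if
$$
E\sup_{v\in V}\sum_{t=1}^T\{k_t(v_t)-k_t^*(v_t)\}\le CU
$$
for all $p\le T$ and all linear subspaces $V\subset\mathbb R^T$ of dimension at most $2p$. The constant may depend on fixed auxiliary numbers, such as $\eta>0$ below. Such relations can be added and multiplied by positive constants, and $k\le k^*+CKp/T$ implies $k\preceq k^*$.

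*Step 1.* Let $I$ be a finite set. Let the vectors $w^t$, $t\in I$, lie in a subspace of $\mathbb R^I$ of dimension at most $d$, with $\sum_{s\in I}H(w_s^t)\le r$ for each $t$. Then
$$
\sum_{t\in I}H(w^t_t)\le dr.\tag{4}
$$
This is a version of the bounds on sums of sensitivities used in data reduction, see [7] and [12].

To prove it, put $m_s=\max_t|w_s^t|$ and $z^t_s=w_s^t/\sqrt{\Gamma(m_s)}$. Monotonicity of $\Gamma$ gives $\|z^t\|_2^2\le r$. If $P$ is the orthogonal projector onto the span of the $z^t$, then
$$
H(m_s)=\max_t(z_s^t)^2\le rP_{ss}.
$$
Summing over $s$ gives (4), since $P$ has trace at most $d$.

*Step 2.* Let $\chi$ be a random function with $\chi(0)=0$, $E\chi(b)=0$ and $|\chi(b)-\chi(b')|\le C\min(1,|b-b'|)$. We show by a standard chaining argument that
$$
\chi\preceq\eta H_K\quad\text{for every }\eta>0.\tag{5}
$$

Put $\rho(v)=(\sum_tH(v_t))^{1/2}$. Then $\rho(v-v')$ is a metric on $V$. By (1), its balls around zero satisfy $B(r)\subset(r/r')^2B(r')$ for $r'\le r$. Comparing volumes, $B(r)$ can be covered by $(3r/r')^{4p}$ balls of radius $r'$.

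By Hoeffding's inequality, $Y(v)=\sum_t\chi_t(v_t)$ has sub-Gaussian increments in this metric. Dudley's inequality [14, Theorem 8.1.6] bounds the oscillation of such a process, with probability at least $1-2e^{-u^2}$, by a constant times the sum of the entropy integral and $u$ times the diameter. Hence
$$
P\Big(\sup_{B(r)}Y>Cr(\sqrt p+u)\Big)\le2e^{-u^2}.
$$
Let $\gamma=\eta/K$, and split $V$ into the sets where $2^jx\le x+\gamma\rho^2<2^{j+1}x$, $j\ge0$. For $x\ge Cp/\gamma$ we obtain
$$
P\Big(\sup_V(Y-\gamma\rho^2)>x\Big)\le2\sum_{j\ge0}\exp(-c2^j\gamma x).
$$
Integration gives $E\sup_V(Y-\gamma\rho^2)\le CKp$, which proves (5).

*Step 3.* Let $\zeta$ be a function of $\varepsilon$ with $E\zeta=0$ and $|\zeta|\le Z$, which equals $\xi$ when $|\varepsilon|$ is large enough. Put
$$
k(b)=\min(\zeta b,Z),\qquad \phi=(|k|-|\zeta|)_+.
$$
We claim that, for every $\eta>0$,
$$
k\preceq\eta H_K,\qquad k+\phi\preceq2E|\zeta|\,Q+\eta H_K.\tag{6}
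$$
The argument replaces one observation at a time, as in Bousquet and Elisseeff [2]. As in Koren and Levy [8], only the sum of the resulting changes is bounded.

First we construct a convex substitute for $H_K$. By (1),
$$
J_0(b)=\int_0^{|b|}\frac{H(s)}s\,ds+\sqrt{1+b^2}-1
$$
is strictly convex and continuously differentiable, with $H/2\le J_0\le2H$. For fixed $M$,
$$
J_0(b+w)-J_0(b)-J_0'(b)w\ge c_MH(w)\qquad(|b|\le M,\ w\in\mathbb R).\tag{7}
$$
Indeed, the square root term makes the left side at least $c\min(w^2,|w|)$, which settles $|w|\le1$. For $|w|>1$, the left side is at least $c|w|$ and also at least $H(w)/4-C|w|$. These two bounds combine to give (7). Set
$$
J(b)=J_0(b)/K+(|b|-1)_+\le3H_K(b).
$$

Let $\beta_t$ be independent fair zero-one variables, independent of the noise. Let $v^0$ be the unique maximizer over $V$ of
$$
F(v)=\sum_t\{\beta_tk_t(v_t)-\eta J(v_t)\}.
$$
Since $F(v^0)\ge0$ and $k_t\le Z_t$, all terms of $F(v^0)$ are integrable.

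Take a further independent copy $k'(b)=\min(\zeta'b,Z')$. Let $v^t$ be the maximizer when the term $\beta_tk_t$ is replaced by $k'$. The variable $k'(v^t_t)$ is independent of $\beta_t$, and its law is that of $k_t(v_t^0)$ given $\beta_t=1$. Therefore
$$
E\sum_t\beta_tk_t(v_t^0)=E\sum_{t:\,\beta_t=0}k'(v_t^t).\tag{8}
$$

Put $M=1+EZ/\eta$, $I=\{t:|v_t^0|\le M\}$ and $I_0=\{t\in I:\beta_t=0\}$. There are at most $\sum_tJ(v_t^0)/(M-1)$ indices outside $I$. As $k'\le Z'$ and $Z'$ is independent of $v^0$, they contribute at most $\eta E\sum_tJ(v^0_t)$ to the right side of (8).

For $t\in I_0$, put $\Delta_t=k'(v_t^t)-k'(v_t^0)$, so that $k'(v_t^t)\le\zeta'v_t^0+\Delta_t$. The sum $\sum_{t\in I_0}\zeta'v_t^0$ has mean zero. Thus
$$
EF(v^0)\le E\sum_{t\in I_0}\Delta_t.\tag{9}
$$

Fix $t\in I_0$, and write $w^t=v^t-v^0$, $a=|\zeta'|$ and $r=(1+M)Z'$. Then
$$
\frac cK\sum_{s\in I}H(w^t_s)\le F(v^0)-F(v^t)\le\Delta_t\le\min(a|w_t^t|,r).\tag{10}
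$$
To see the first inequality, add to $F(v)$ the sum
$$
\frac\eta K\sum_s\{J_0(v_s)-J_0(v_s^0)-J_0'(v_s^0)(v_s-v_s^0)\}.
$$
The result is concave and has the same directional derivatives at $v^0$ as $F$. It is therefore maximized at $v^0$, and (7) applies. The second inequality holds because $v^t$ maximizes $F(v)+k'(v_t)$. The third follows from the form of $k'$ and $|v_t^0|\le M$.

If $a=0$, all $\Delta_t$ vanish. Otherwise, for $\Delta_t>0$ put $\alpha_t=\sqrt{r/\Delta_t}\ge1$. By (1) and (10),
$$
\sum_{s\in I}H(\alpha_tw_s^t)\le CKr,\qquad
H(\alpha_tw_t^t)\ge H\Big(\frac r{a\alpha_t}\Big)\ge\frac{\Delta_t}rH(r/a).
$$
Apply (4) to the restrictions of the vectors $\alpha_tw^t$ to $I$, using the zero vector for the remaining indices. This gives
$$
\sum_{t\in I_0}\Delta_t\le\frac{CKp\,r^2}{H(r/a)}\le CKp\,a^2\Gamma(Z'/a).
$$
The same sum is also at most $Tr$. Where $\zeta\ne\xi$, the variable $\zeta^2\Gamma(Z/\zeta)\le Z^2$ is bounded. Hence (9) yields $EF(v^0)\le CU$. Since $\eta$ was arbitrary,
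$$
2\beta k\preceq\eta H_K\quad\text{for every }\eta>0.\tag{11}
$$
Averaging over the $\beta_t$ and using Jensen's inequality gives the first part of (6).

For the second part we symmetrize with an offset, in the manner of Liang, Rakhlin and Sridharan [9]. Replace $E(\phi-k)$ by independent copies, and interchange each observation with its copy according to independent random signs $\sigma_t$. This gives
$$
E\sup_V\sum_t\{k_t+\phi_t-E(\phi-k)-\eta H_K\}(v_t)
\le2E\sup_V\sum_t\{\sigma_t\phi_t+k_t-\tfrac\eta2H_K\}(v_t).
$$
The contraction principle [10, Lemma 5] states that, for any function $G$,
$$
E_\sigma\sup_v\Big\{G(v)+\sum_t\sigma_t\phi_t(v_t)\Big\}\le E_\sigma\sup_v\Big\{G(v)+\sum_t\sigma_tk_t(v_t)\Big\}
$$
whenever $|\phi_t(b)-\phi_t(b')|\le|k_t(b)-k_t(b')|$ for all $b,b'$. This condition holds here. Since $1+\sigma_t$ is distributed as $2\beta_t$, (11) gives $k+\phi\preceq E(\phi-k)+\eta H_K$. Finally, $\phi\le|\zeta|Q$ and $-Ek(b)=E(\zeta b-Z)_+\le E|\zeta|\,Q(b)$. This proves (6).

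*Step 4.* We show that, for some constant $C_0$,
$$
\Psi+H_K\preceq C_0\,g.\tag{12}
$$

We have $g(b)+\xi b\ge\delta(b)\ge0$ and $g+Z\ge1\ge\delta$. Hence
$$
0\le\delta(b)\le g(b)+\min(\xi b,Z).\tag{13}
$$
Apply (5) to $\Psi-\delta$, and the first part of (6) with $\zeta=\xi$. It follows that
$$
\Psi\preceq g+\eta H_K\quad\text{for every }\eta>0.\tag{14}
$$

It remains to control large errors. From $H\le\mathcal L+1$ and $H(b)\le2H(\varepsilon-b)+2H(\varepsilon)$, we get
$$
g(b)\ge H(b)/2-2\mathcal L(\varepsilon)-2.\tag{15}
$$
Let $\nu=E(\xi\mid|\varepsilon|\le b_0)$. Put $\zeta=\nu$ if $|\varepsilon|\le b_0$, and $\zeta=\xi$ otherwise. Fix $b_0\ge1$ so large that $|\nu|\le1/4$ and $E|\zeta|\le1/48$. Define $k$ and $\phi$ from this $\zeta$ as in Step 3, and let
$$
\chi(b)=(\xi-\zeta)\tau(b).
$$
This function satisfies the conditions of Step 2. We verify the pointwise inequality
$$
Q/12\le g+k+\phi+\chi+C\,\mathbf 1(|b|>1).\tag{16}
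$$

Suppose first that $|\varepsilon|\le b_0$. For $|b|\le1$, the left side is zero and the right side is $g(b)+\xi b\ge0$. For $|b|>1$, use (15), the bound $k\ge-H/4$, and the boundedness of $\chi$ and $\mathcal L(\varepsilon)$.

Suppose next that $|\varepsilon|>b_0$. Then $\chi=0$, and $g+k\ge0$ by (13). This settles $|b|<2$. For $|b|\ge2$ we have $|k|\ge\min(|\xi b|,Z)\ge2|\xi|$, so $|k|\le2\phi$. Moreover, $1\le H(\varepsilon)\le\mathcal L(\varepsilon)\le|\xi\varepsilon|$. If $2\le|b|\le2|\varepsilon|$, then (1) gives
$$
H(b)\le\frac{2|b|}{|\varepsilon|}\mathcal L(\varepsilon)\le2\min(|\xi b|,Z)\le2|k|.
$$
If $|b|>2|\varepsilon|$, then $|k|\ge2\mathcal L(\varepsilon)\ge\mathcal L(\varepsilon)+1$, and (15) gives $H\le2(g+k)+6|k|$. In both cases $H\le12(g+k+\phi)$. This proves (16).

Now $\mathbf 1(|b|>1)\le C\Psi(b)$. By (5), (6) and (16),
$$
Q/12\preceq g+Q/24+C\Psi+\eta H_K.
$$
Together with (14), this shows that $Q\preceq C_1g+\eta H_K$ for every $\eta>0$, where $C_1$ does not depend on $\eta$.

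The definition of $K$ and the inequality $2|b|\sqrt{p/T}\le b^2/K+Kp/T$ give $\tau^2/K\le2\Psi+Kp/T$. Taking $\eta=1/8$, we conclude that
$$
\Psi+H_K\preceq3\Psi+Q\preceq(3+C_1)g+H_K/2.
$$
This implies (12).

*Step 5.* Let $V$ be spanned by the columns of $X$ and the vector $(f(x_t))_t$. It contains both $\widehat v$ and $\widetilde v$. By the definition of the fit, $\sum_tg_t(\widehat v_t)\le\sum_tg_t(\widetilde v_t)$, and the right side has expectation $A$. By (12), the variable
$$
S=\sum_t\{(\Psi+H_K)(\widehat v_t)+(\Psi+H_K)(\widetilde v_t)\}
$$
therefore satisfies $ES\le CR$. This proves (2).

Put $w=\widehat v-\widetilde v=X(\widehat\theta-\widetilde\theta)$ and $z_t=\max(|\widehat v_t|,|\widetilde v_t|)$. If $|w_t|\le4$, then $w_t^2\le16\tau(z_t)^2$. If $|w_t|>4$, then $z_t>2$ and $H(w_t)\le4H(z_t)\le8Q(z_t)$. Since $|w_t|\le\sqrt h\|w\|_2$,
$$
\|w\|_2^2\le16KS+8S\,\Gamma(\sqrt h\|w\|_2).
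$$
Thus either $\|w\|_2^2\le32KS$ or $H(\sqrt h\|w\|_2)\le16hS$. By (1),
$$
\|w\|_2\le\sqrt{32KS}+\Big(1+\frac{16S}R\Big)\frac{\omega(hR)}{\sqrt h}.
$$
Take expectations and use $\|\widehat\theta-\widetilde\theta\|_1\le\sqrt{p/\lambda}\,\|w\|_2$. This gives the first inequality in (3). The second follows from (1). □

**Remark 1.** *Under the curvature and moment conditions, with $A=O(p)$ and $hp=O(1)$, the bound is of order $p/\sqrt\lambda$. This is the rate implied by Yohai and Maronna [15] for $A=0$ and $hp\to0$. For $\lambda$ of order $T$, it vanishes when $n^2/T\to0$.*

We turn to lower bounds. They show that the functions $\omega$ and $K$ reflect the actual behavior of the fit, even when there is no approximation error.

**Proposition 2.** *Let Assumptions 1, 3 and 4 hold, with $f=0$, $\widetilde\theta=0$ and $P(\varepsilon\ne0)>0$. There is $c>0$ with the following property. For all $2p\le T$ and $\lambda>0$, and in each case below, there is a design with $X'X=\lambda I_p$ for which, with probability at least $c$, every minimizer satisfies*
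$$
\|\widehat\theta\|_1\ge c\sqrt{p/\lambda}\;W.
$$

*(a) $W=\sqrt p$, with no further condition.*

*(b) $W=\omega(p)$, if $E\varepsilon\ne0$.*

*(c) $W=Kp$, if $\mathcal L(u)=a_+\max(u,0)+a_-\max(-u,0)$ and $\varepsilon\ge0$.*

*Proof.* We repeatedly use a counting fact. If each of finitely many events has probability at least $\pi$, then with probability at least $\pi/2$, a fraction at least $\pi/2$ of them occur.

For (a), take $X=\sqrt\lambda\,(I_p,0)'$. Then $\|\widehat\theta\|_1=\lambda^{-1/2}\sum_{t\le p}|\varepsilon_t|$, and the counting fact applies.

The other two cases use a common construction. Let $X_0$ be the design in which each of $m$ parameters $u_j$ is observed $N$ times, with one additional row $\alpha\mathbf 1'$. Then $X_0'X_0=NI_m+\alpha^2\mathbf 1\mathbf 1'$. The design $\sqrt\lambda X_0(X_0'X_0)^{-1/2}$ has Gram matrix $\lambda I_m$ and parameters $\theta=\lambda^{-1/2}(X_0'X_0)^{1/2}u$. Since $\mathbf 1$ is an eigenvector of $X_0'X_0$,
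$$
\|\theta\|_1\ge|\mathbf 1'\theta|\ge\sqrt{m/\lambda}\,|\alpha\mathbf 1'u|.\tag{17}
$$

For (b), let $\mu=E\varepsilon$ and fix $0<\eta<\min\{1,\ell(|\mu|/4)\}$. Choose $s\in[1,\omega(p)]$ with
$$
s^2/\ell(s)=\Gamma(\omega(p))=\omega(p)^2/p.
$$
Then $s\le\ell(s)\le p$. If $s\le s_0$, where $s_0$ is a large constant, then $\omega(p)^2\le s_0p$ and (a) applies.

Otherwise choose $e\in\{-1,1\}$ with $\mathcal L(es)=\ell(s)$, and take
$$
N=1,\qquad m=\lceil\ell(s)\rceil,\qquad \alpha=-\frac{e\eta s}{2m\mu}.
$$
Let $\bar\varepsilon$ be the mean noise in the first $m$ rows, and $\varepsilon_0$ the noise in the additional row. For $s_0$ large enough, the event
$$
|\bar\varepsilon-\mu|\le|\mu|/2,\qquad |\varepsilon_0|\le\eta s/4
$$
has probability at least $1/2$. On this event, interpolating the first $m$ observations leaves a residual between $0$ and $e\eta s$ in the additional row. The minimal total cost is thus at most $\eta\ell(s)\le\eta m$.

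By Jensen's inequality, the mean $\bar u$ of the coordinates of any minimizer satisfies $\mathcal L(\bar\varepsilon-\bar u)\le\eta$. Hence $|\bar u|\ge|\mu|/4$, and $|\alpha\mathbf 1'u|\ge\eta s/8$.

Form a block diagonal design from $\lfloor p/m\rfloor$ normalized blocks of this kind and a block $\sqrt\lambda I$ for the remaining columns. It has at most $2p$ rows, and we complete it with zero rows. The blocks are fitted separately. By (17) and the counting fact, with probability at least $1/4$,
$$
\|\widehat\theta\|_1\ge c\,\frac pm\sqrt{\frac m\lambda}\,s\ge c\sqrt{\frac p\lambda}\,\omega(p),
$$
where the last step uses $m\le2\ell(s)$.

For (c), we may assume that $K$ exceeds a large constant $K_0$, since otherwise (b) applies with $\omega(p)=p$. The equation $E\xi=0$ forces $P(\varepsilon=0)>0$, and $\xi$ has a variance $\varsigma^2>0$. Also, $\Psi(b)\ge c|b|$ on $[-1,0]$, and $\Phi\le C\Psi$ on $[-1,1]$ because $\psi$ is bounded. For large $K_0$ there is therefore an $s\in(0,1]$ with
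$$
\gamma=\Psi(s)/s+\sqrt{p/T}\le2s/K.
$$
Take $m=p$ and $N=\lfloor\eta^2/\gamma^2\rfloor$, with a small constant $\eta\le1/2$. Given $\eta$, we can make $N$ as large as needed by increasing $K_0$. We have
$$
Np\le T/4,\qquad s\sqrt N\ge\eta K/4,\qquad N\Phi(s)\le C\eta s\sqrt N.
$$

Let $G_j$ be the sum of the $g_t$ over the $N$ observations of $u_j$. With sums taken over this group,
$$
G_j(s)-G_j(s/2)\le-\frac s2\sum_t\xi_t+\sum_t\{g_t(s)+\xi_ts\}.
$$
By the Central Limit Theorem, $\sum_t\xi_t\ge\varsigma\sqrt N$ with probability at least $0.15$. The last sum is non-negative with mean $N\Phi(s)$. For small $\eta$, it exceeds $\varsigma s\sqrt N/4$ with probability at most $0.05$. By convexity, with probability at least $0.1$ the slope of $G_j$ on $(-\infty,s/2)$ is at most $-\varsigma\sqrt N/2$. Call such a group favorable. In every group, the slope on $(-\infty,0)$ equals $-a_+N$.

Choose $\alpha=c_1\sqrt N$, where $0<c_1\max(a_+,a_-)<\min(a_+,\varsigma/2)$. The additional row cannot offset either of these slopes. Every minimizer thus has $u_j\ge0$ in all groups and $u_j\ge s/2$ in the favorable ones. By the counting fact, $\alpha\mathbf 1'u\ge c\,ps\sqrt N\ge cKp$ with probability at least $0.05$. Adding zero rows and applying (17) completes the proof. □

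The two propositions combine to give an exact criterion.

**Corollary 1.** *Let Assumptions 1 through 4 hold, with $2p\le T$ and $P(\varepsilon\neq0)>0$. Suppose that one of the following holds:*

*(i) the curvature and moment conditions are satisfied, and either $E\varepsilon\ne0$ or $\Gamma$ is bounded;*

*(ii) loss and noise are as in Proposition 2(c).*

*Over all fitting problems with given $p$, $T$ and $\lambda$, and with $A\le Kp$, the supremum of $E\|\widehat\theta-\widetilde\theta\|_1$ lies between two constant multiples of $\sqrt{p/\lambda}\,\omega(Kp)$. Moreover, $\|\widehat\theta-\widetilde\theta\|_1\xrightarrow{p}0$ along every sequence of such problems if and only if*
$$
p\,\omega(Kp)^2/\lambda\to0.
$$

*Proof.* In both cases $R$ is of order $Kp$. In case (i), $K$ is bounded and $\sqrt p\le\omega(p)$. In case (ii), $\omega(Kp)=Kp\ge K\sqrt p$. So (3) gives the upper bound and sufficiency, and Proposition 2 gives the lower bound and necessity. □

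The first two examples of the introduction fall under (i), with $\omega(p)$ of order $p^{1/q}$ and $p$, respectively. For the linex loss, $Ee^\varepsilon=1$ implies $E\varepsilon<0$.

For the third example, let $P(\varepsilon=0)=1/2$ and $P(0<\varepsilon\le x)=x^r/2$ for $0\le x\le1$. Then $\Psi(b)$ is of order $b^{r+1}$ on $[0,1]$, so $K$ is of order $(T/p)^{(r-1)/(2r)}$. Case (ii) gives the condition $n^{2r+1}/T\to0$.

**Remark 2.** *Case (i) occurs for every loss. For quadratic loss, $\Gamma$ is bounded. For any other loss, the functions $1$, $\psi(u)$ and $u$ are linearly independent in $L_2[-B,B]$ for some $B$. Take the density that is constant on each half of this interval and has $E\xi=0$. Adding a suitable small multiple of the component of $u$ orthogonal to $1$ and $\psi$ makes the mean non-zero. It preserves $E\xi=0$ and a positive lower bound on the density.*

Finally, we record what the condition $n/T\to0$ implies without any curvature or moment condition.

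**Proposition 3.** *Let Assumptions 1 through 4 hold, with $n/T\to0$ and $\max_t|\widetilde v_t|\to0$ as $T\to\infty$. Then*
$$
\frac1T\sum_{t=1}^TE\big|\widetilde f_n(x_t,\widehat\theta)-f(x_t)\big|\to0.
$$
*Suppose further that $X'X=TI_p$, that the entries of $X$ are uniformly bounded, and that $\widetilde\theta$ consists of the first $p$ terms of a fixed absolutely summable sequence. Put $\theta^*_j=\widehat\theta_j\mathbf 1(|\widehat\theta_j|>a_T)$. If $a_T\downarrow0$ slowly enough, then $\|\theta^*-\widetilde\theta\|_1\xrightarrow{p}0$.*

*Proof.* Since $Kp/T\le\sqrt{p/T}$, dominated convergence gives $U/T\to0$. Continuity of $\Phi$ gives $A/T\to0$. For every $\eta>0$ we have $|b|\le\eta+C_\eta\{\Psi(b)+Q(b)\}$, so the first assertion follows from (2).

Under the further conditions, $\widehat\theta-\widetilde\theta=T^{-1}X'(\widehat v-\widetilde v)$. Hence $e_T=E\max_j|\widehat\theta_j-\widetilde\theta_j|\to0$. The rest is the usual argument for hard thresholding. If $e_T/a_T\to0$, then $\max_j|\widehat\theta_j-\widetilde\theta_j|\le a_T/2$ with probability tending to one. On that event,
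$$
\|\theta^*-\widetilde\theta\|_1\le\sum_{j\ge0}\min(|\widetilde\theta_j|,2a_T),
$$
and the right side vanishes by dominated convergence. □

## 4 Concluding remarks

For linear families, finiteness and unique minimization of the expected loss suffice for an explicit error bound on every design of full rank. In the cases of Corollary 1, the admissible approximation order is determined exactly by the smallest eigenvalue of the design, the growth of the loss on its cheaper side, and the flatness of the expected loss.

The lower bounds concern least favorable designs, and particular designs may do better. Sharpness is not claimed outside Corollary 1, for instance for symmetric noise under a symmetric loss of subquadratic growth, or when the moment condition fails. Families that are nonlinear in their parameters, such as Neural Networks with fitted inner weights, are not covered.
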